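# RECALL: Vertical Federated Bilevel Optimization with Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL), every stochastic derivative costs an exchange of embeddings and partial gradients. For nonconvex–strongly-convex bilevel problems, the BAMBI method spends order $\sqrt K$ exchanges in each of $K$ iterations and bounds the mean squared hypergradient by $O(1/\sqrt K)$. The best bounded-variance bilevel methods give $O(K^{-3/4})$ with the same traffic. We obtain $\widetilde O(1/K)$, provided that the server's replies are bounded and Lipschitz. The local Jacobians need only a bounded second moment, and the bound is independent of the parameter dimensions and the dataset size. Equivalently, $\widetilde O(\epsilon^{-3})$ exchanges find an $\epsilon$-stationary point, where black-box methods need $\Omega(\epsilon^{-4})$. If one party holds all features and the server holds the labels, $\widetilde O(\epsilon^{-2})$ labels suffice. We prove that both exponents are optimal among all protocols. The main tool is an estimator that answers arbitrarily many adaptive queries from one sample, with nearly the average error of fresh samples. The price is more local computation.

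## 1 Introduction

In VFL, several parties hold different features of the same samples. Hyperparameter tuning and representation learning in this setting lead to vertical federated bilevel optimization (VFBO). The BAMBI paper (Anonymous) introduced this problem, and its Theorem 1 states a rate of $O(1/\sqrt K)$. The last term of its bound (11) has this order only if order $\sqrt K$ embeddings are exchanged per iteration. Reaching $\mathbb E\|\nabla F\|^2\le\epsilon^2$ thus takes $O(\epsilon^{-6})$ exchanges.

General bilevel methods can be run in VFL at one exchange per oracle call. With one gradient evaluation per sample, the optimal order is $\epsilon^{-6}$ (Gu et al., 2026; Pan & Yang, 2026). Hessian-vector products or same-sample differences give $O(\epsilon^{-4})$ (Chen et al., 2021; Kwon et al., 2024), which black-box methods cannot improve under bounded variance (Arjevani et al., 2023). Variance reduction gives $\widetilde O(\epsilon^{-3})$, but it needs the individual samples to have Lipschitz gradients and lower-level Hessians (Khanduri et al., 2021; Yang et al., 2023).

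A party in VFL knows more than a black-box method does. Its sample gradient is a local Jacobian times a reply from the server. It can recompute the Jacobian without communicating, so only the reply needs to vary slowly. Reusing replies is an established way to save rounds (Liu et al., 2019; Fu et al., 2022). The obstacle to a better exponent is that later iterates can overfit the stored samples. We overcome this obstacle with a method called RECALL. Our contributions are as follows.

- RECALL has rate $\widetilde O(1/K)$ with $\widetilde O(\sqrt K)$ exchanges per iteration, hence $\widetilde O(\epsilon^{-3})$ in total (Theorem 1). The local Jacobians need not be Lipschitz.
- When one party holds all features, the variant RECALL-L needs one message of $\widetilde O(\epsilon^{-2})$ labels (Theorem 2). This is below even the variance-reduced bound.
- Every protocol needs $\Omega(\epsilon^{-3})$ bits in the first setting and $\Omega(\epsilon^{-2})$ bits in the second, whatever its local computation (Theorem 3).

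Several ingredients come from earlier work. The outer iteration is that of Arbel & Mairal (2022) and Dagréou et al. (2022). Estimating increments follows Fang et al. (2018), in the tree form of Arora et al. (2023). The estimator uses online PCA (Karnin & Liberty, 2015), robust filtering and its online version (Diakonikolas et al., 2020; Kane et al., 2024), and the description-length argument of Dwork et al. (2015). The lower bound uses a hidden descending path, as do Vavasis (1993) and Hollender & Zampetakis (2023).

To our knowledge, the resulting reuse guarantee (Lemma 2) is new. The bounds of Bassily et al. (2016) control the maximum error of $H$ adaptive scalar queries, at cost $\widetilde O(\sqrt H\epsilon^{-2})$, or $\widetilde O(\epsilon^{-3})$ on a finite domain. We control the average error of vector queries at cost $\widetilde O(\epsilon^{-2})$, using knowledge of the features. Unlabeled data play a related role in boosting (Ghai & Singh, 2025).

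**Notations.** A subscript $m\in[l]$ marks the block of party $m$. The symbol $\widetilde O$ hides logarithms of $K$ or $1/\epsilon$. Constants $C$ may depend on the constants in the assumptions, on $l$, on the embedding width $c$, and on bounds for $F(x^0)-\inf F$ and $\|y^0-y^*(x^0)\|$. They depend on nothing else.

## 2 Problem Formulation

Party $m$ owns the blocks $x_m,y_m$ of $x\in\mathbb R^p$ and $y\in\mathbb R^q$, and the features $a_m$ of every sample. The server holds the labels $b$ and may be one of the parties. The problem is

$$\min_x F(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y).\tag{1}$$

A sample $\xi$ is uniform on the finite set $\mathcal D=\mathcal D_{\rm up}\times\mathcal D_{\rm low}$. As in BAMBI, the objectives are split:

$$f=\mathbb E\,\mathcal L_f(h^f_1,\dots,h^f_l;b)+\sum_m R^f_m(x_m,y_m),\qquad g=\mathbb E\,\mathcal L_g(h^g_1,\dots,h^g_l;b)+\sum_m R^g_m(x_m,y_m).$$

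The embeddings $h^f_m,h^g_m$ are functions of $(x_m,y_m,a_m)$. Party $m$ knows $R^f_m$ and $R^g_m$. All derivatives written below are assumed to exist.

Introduce $v\in\mathbb R^q$, partitioned like $y$, and put

$$z=(x,y,v),\qquad \mathcal A(z)=f(x,y)-\langle v,\nabla_y g(x,y)\rangle .$$

Party $m$ can compute $\dot h_m=(\partial_{y_m}h^g_m)v_m$. Define

$$e(z;\xi)=(h^f,h^g,\dot h)\in\mathbb R^c,\qquad \Phi(e;b)=\mathcal L_f(h^f;b)-\langle\nabla\mathcal L_g(h^g;b),\dot h\rangle .$$

The *reply* is $\theta(z;\xi)=\nabla_e\Phi(e(z;\xi);b)$. With $R=\sum_m(R^f_m-\langle v_m,\nabla_{y_m}R^g_m\rangle)$, the chain rule gives

$$\nabla\mathcal A(z)=\nabla R(z)+\sum_{\nu=1}^c\mathbb E\big[\theta_\nu(z;\xi)\,\nabla e_\nu(z;\xi)\big].\tag{2}$$

The party that computes $e_\nu$ is its *owner*. The vector $\nabla e_\nu$ is supported on the owner's block and is known to the owner for every $\xi$.

In one **exchange**, the parties send $e(z;\xi)$ for one pair $(z,\xi)$, and the server returns each $\theta_\nu(z;\xi)$ to its owner. Sample indices come from shared randomness.

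## 3 Proposed Algorithms

### 3.1 An Estimator That Reuses Its Sample

**The Estimation Task:** A function $\vartheta:\mathcal D\to[-1,1]$ is hidden. A party sees its values on a random sample. It then receives queries $\phi_1,\dots,\phi_H:\mathcal D\to\mathbb R^d$, one at a time, and must estimate $\mathbb E[\vartheta\phi_t]$. We work in $L^2(\mathcal D)$, with $\langle u,u'\rangle=\mathbb E[uu']$, and write $A_tu=\mathbb E[u\phi_t]$. The party knows $A_t$, and $\operatorname{tr}A_t^*A_t=\mathbb E\|\phi_t\|^2$.

**Sorting Directions by Usage:** An error in a direction of $L^2(\mathcal D)$ matters in proportion to how heavily the queries use that direction. Few directions can be used heavily. We give each usage level its own sample. The samples that matter most are then consulted least, and so are overfitted least.

Let $N=2^J$ with $J\ge1$, and put $L=J+1$ and $r_j=N/2^j$.

> **Algorithm 1** Reusable estimator with size $N$ and horizon $H$
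>
> **Initialize:** For $0\le j<J$, give a routine $\mathrm{Coef}_j$ the values of $\vartheta$ at its own $N$ independent uniform samples. Set $P^{-1}=I$, $P^J=0$, and $P^j=0$, $\Sigma^j=0$, $\hat\vartheta^j=0$ for $0\le j<J$.
>
> **On query $t$:** For $j=0,\dots,J-1$:
> 1. Add $P^{j-1}A_t^*A_tP^{j-1}$ to $\Sigma^j$.
> 2. While $(I-P^j)\Sigma^j(I-P^j)$ has a unit eigenvector $u$ with eigenvalue above $H/r_j$, *admit* $u$: add $u\otimes u$ to $P^j$ and add $\mathrm{Coef}_j(u)\,u$ to $\hat\vartheta^j$.
>
> **Output:** $o_t=\sum_{j=0}^{J-1}A_t(P^j-P^{j+1})\hat\vartheta^j$.

**The Coefficient Routine:** Each copy of $\mathrm{Coef}$ holds samples $\xi_1,\dots,\xi_N$ with weights $w_s$, initially $1$. At its $i$-th call it has received orthonormal vectors $u_1,\dots,u_i$. Put

$$X_s^i=\vartheta(\xi_s)\,(u_1(\xi_s),\dots,u_i(\xi_s))^\top .$$

While $\frac1N\sum_sw_sX^i_s(X^i_s)^\top$ has a unit eigenvector $\omega$ with eigenvalue above $24L$, the routine sets $\sigma_s=\langle\omega,X_s^i\rangle^2$ and multiplies each positive $w_s$ by $1-\sigma_s/\max_{s':w_{s'}>0}\sigma_{s'}$. Each pass sets a weight to zero, so the loop ends. The routine returns the point of $[-1,1]\cap N^{-1}\mathbb Z$ nearest to

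$$\frac1N\sum_sw_s\vartheta(\xi_s)u_i(\xi_s).$$

The weights are kept between calls.

### 3.2 RECALL and RECALL-L

**Increments of the Reply:** Let $K\ge4$ be a power of four and let $\tau=\sqrt K$. For $0\le k<K$, let $H_k=\gcd(k,\tau)$.

- If $H_k=\tau$, put $\Delta_k=\theta(z^k;\cdot)$ and $n_k=\tau$.
- Otherwise put $\Delta_k=\theta(z^k;\cdot)-\theta(z^{k-H_k};\cdot)$. Let $n_k$ be the least $n\in\{2,4,8,\dots,\tau\}$ with $\max_m\|z^k_m-z_m^{k-H_k}\|\le n/\tau$, or $\tau$ if there is none.

Index $k$ is *active* at iterations $k,\dots,k+H_k-1$. The indices active at iteration $t$ are obtained by clearing low-order binary digits of $t$. There are at most $1+\log_2\tau$ of them, and their increments sum to $\theta(z^t;\cdot)$. Under Assumption 3 below, every $\xi$ satisfies

$$\|\Delta_k(\xi)\|\le\rho_k:=2\sqrt l\,Bn_k/\tau .$$

> **Algorithm 2** RECALL
>
> Start from $z^0=(x^0,y^0,0)$. For $k=0,\dots,K-1$:
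> 1. Agree on $n_k$, using one integer from each party.
> 2. For each $\nu$, the owner starts Algorithm 1 with fresh samples, hidden function $\Delta_{k,\nu}/\rho_k$, size $n_k^2$ and horizon $H_k$. Each sample costs at most two exchanges.
> 3. For each active $k'$ and each $\nu$, the owner submits the query $\nabla e_\nu(z^k;\cdot)/B$ to estimator $(k',\nu)$ and multiplies the output by $B\rho_{k'}$. Let $G^k$ be $\nabla R(z^k)$ plus the sum of these vectors.
> 4. Each party updates its own blocks by (3).

With $\Pi$ projecting each $v_m$ onto the ball of radius $\ell_{f,0}/\mu_g$, the update is

$$x^{k+1}=x^k-\alpha G^k_x,\qquad y^{k+1}=y^k+\beta G^k_v,\qquad v^{k+1}=\Pi(v^k+\beta G^k_y).\tag{3}$$

**RECALL-L:** Suppose that one party holds all features and parameters, and the server holds only labels from a finite set $\mathcal B$. Then

$$\nabla\mathcal A(z)=\nabla R(z)+\sum_{b'\in\mathcal B}\mathbb E\big[\mathbf 1\{b=b'\}\,\phi_{b'}(z;\xi)\big],\qquad \phi_{b'}=\nabla_z\Phi(e(z;\xi);b').\tag{4}$$

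The hidden functions $\mathbf 1\{b=b'\}$ do not depend on $z$. RECALL-L starts one estimator for each of them, with $N=H=K$. It forms $G^k$ from (4) using the queries $\phi_{b'}(z^k;\cdot)/B$, and applies (3).

## 4 Theoretical Analysis

This section states the results. Complete proofs are in Appendix A.

### 4.1 Convergence Analysis of RECALL

**Assumption 1 (Lipschitz continuity).** The maps $\nabla f,\nabla g,\nabla^2g$ are Lipschitz with constants $\ell_{f,1},\ell_{g,1},\ell_{g,2}$, and $\|\nabla_yf\|\le\ell_{f,0}$.

**Assumption 2 (Convexity).** Each $g(x,\cdot)$ is $\mu_g$-strongly convex, and $F$ is bounded below.

Let $\mathcal Z=\{z:\|v_m\|\le\ell_{f,0}/\mu_g\text{ for all }m\}$.

**Assumption 3 (Jacobians and replies).** On $\mathcal Z$:

(a) $\sum_\nu\mathbb E\|\nabla e_\nu(z;\xi)\|^2\le B^2$;

(b) for every $\xi$, the map $\theta(\cdot;\xi)$ is $B$-Lipschitz and has norm at most $B$.

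Assumptions 1 and 2 concern only the averaged objectives, and BAMBI's analysis needs them too. Assumption 3 replaces its bounded-variance assumption, and is not implied by it. For a single-level problem with a linear server loss, (b) is automatic and (a) is a variance bound once the mean is moved into $R$. So Assumption 3 does not remove the $\Omega(\epsilon^{-4})$ barrier for black-box methods.

Call a model **regular** if the following hold with one constant for all samples:

- $h^f$, $h^g$ and $\partial_yh^g$ are Lipschitz, and bounded at the initial point;
- $\nabla\mathcal L_f$, $\nabla\mathcal L_g$ and $\nabla^2\mathcal L_g$ are bounded and Lipschitz, as for the logistic and softmax losses.

Regular models satisfy Assumption 3. Indeed, $e$ is Lipschitz and $\dot h$ is bounded on $\mathcal Z$, while $\theta=(\nabla\mathcal L_f,-\nabla^2\mathcal L_g\dot h,-\nabla\mathcal L_g)$. No modulus of continuity is imposed on $\partial h^f$ or $\partial^2h^g$.

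**Proof Sketch:** Lemma 1 shows that only the sum of the squared errors matters. Lemma 2 bounds this sum for each increment, although the queries depend on earlier outputs. Lemma 1 also bounds the movement of the iterates, which controls the sample sizes.

**Lemma 1.** *Under Assumptions 1 and 2, let $\beta=1/\ell_{g,1}$ and let $\alpha$ be a sufficiently small constant. For arbitrary vectors $G^k=\nabla\mathcal A(z^k)+\mathcal E^k$, the iteration (3) satisfies*

$$\sum_{k<K}\|\nabla F(x^k)\|^2+\sum_{k<K}\|z^{k+1}-z^k\|^2\le C\Big(1+\sum_{k<K}\|\mathcal E^k\|^2\Big).$$

**Lemma 2.** *Suppose that each query to Algorithm 1 satisfies $\mathbb E_\xi\|\phi_t(\xi)\|^2\le1$, and is determined by the earlier outputs and by randomness independent of the estimator's samples. Then, with an absolute constant $C$, for all $H$, $d$ and $\mathcal D$,*

$$\mathbb E\,\frac1H\sum_{t=1}^H\|o_t-A_t\vartheta\|^2\le\frac{C\log^8(2N)}N .$$

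**Theorem 1.** *Under Assumptions 1–3, RECALL with the stepsizes of Lemma 1 satisfies*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(x^k)\|^2\le\frac{C\log^{10}K}{K}$$

*and makes at most $CK^{3/2}\log^{11}K$ exchanges in expectation. For regular models, the same bounds hold with every transmitted number rounded to $O(\log K)$ bits.*

**Remark 1.** Up to logarithms, RECALL has the same traffic per iteration as BAMBI and improves its rate from $1/\sqrt K$ to $1/K$. A uniformly chosen iterate $\hat x$ satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ after $\widetilde O(\epsilon^{-2})$ rounds and $\widetilde O(\epsilon^{-3})$ exchanges.

### 4.2 Label Complexity Analysis of RECALL-L

**Theorem 2.** *In the setting of RECALL-L, suppose that Assumptions 1 and 2 hold and that $\mathbb E\|\phi_{b'}(z;\xi)\|^2\le B^2$ for all $z\in\mathcal Z$ and $b'\in\mathcal B$. RECALL-L uses one message of at most $CK\log K$ labels and satisfies*

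$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(x^k)\|^2\le\frac{C\log^8K}K .$$

*Here $C$ also depends on $|\mathcal B|$.*

This theorem needs no Lipschitz condition on individual samples.

### 4.3 Communication Lower Bounds

We allow any interactive protocol with shared randomness and unlimited local computation. At the end, each party outputs its own block of $\hat x$.

**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds for all small $\epsilon$. Consider regular instances satisfying Assumptions 1 and 2 whose constants, including $1/\mu_g$, $c$ and the initial gaps, are at most $C_0$.*

*(i) A protocol that guarantees $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ on all such two-party instances sends $\Omega(\epsilon^{-3})$ bits in expectation on one of them.*

*(ii) In the setting of Theorem 2 with binary labels, the corresponding bound is $\Omega(\epsilon^{-2})$.*

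Both upper bounds are therefore optimal up to logarithms. In particular, no protocol with $O(K^{3/2})$ bits has rate $o(1/K)$.

### 4.4 Computation Complexity Analysis

In each iteration, a party evaluates its Jacobian on its own data and solves symmetric eigenvalue problems. In exact arithmetic, the work is polynomial in $|\mathcal D|$, $p$, $q$ and $K$. This exceeds the work of a minibatch method. The theorems save communication and labels, and do not reduce the number of local derivative evaluations.

## 5 Conclusion and Discussion

For regular split models, the communication complexity of VFBO is $\widetilde\Theta(\epsilon^{-3})$. It is $\widetilde\Theta(\epsilon^{-2})$ when one party holds all features and the label set is fixed. We do not know whether the Lipschitz condition on the replies can be dropped from Theorem 1. The logarithms and the dependence on the condition number are not optimized. We report no experiments and claim no formal privacy guarantee. In particular, RECALL-L reveals the sampled labels.

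## A Complete Proofs of Section 4

### A.1 Analysis of the Estimator

Besides Bernstein's inequality, we use two published results.

**Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $Y_s$ be independent $r\times r$ matrices with $0\preceq Y_s\preceq I$ and $\sum_s\mathbb EY_s\preceq I$. For $\lambda\ge3$, we have $\Pr(\|\sum_sY_s\|\ge\lambda)\le r(\mathrm e/\lambda)^\lambda$.

**Two-point control** (Talagrand, 1995, Theorem 3.1.1). Let $\mathcal U$ be an event in a product probability space and let $\Gamma$ be a positive integer. With probability at least $1-2^{-\Gamma}\Pr(\mathcal U)^{-2}$, a random point $\xi$ admits $\xi',\xi''\in\mathcal U$ such that $\xi_s\in\{\xi'_s,\xi''_s\}$ for all but at most $\Gamma$ indices $s$.

We need three auxiliary lemmas. A subscript $t$ denotes the state of Algorithm 1 after query $t$.

**Lemma 3.** *Let $M=(M_{ab})_{a,b\le r}$ be block upper triangular. If every corner $(M_{ab})_{a\le i\le b}$ has operator norm at most $\gamma$, then $\|M\|\le\gamma(1+\log_2r)$.*

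**Lemma 4.** *For every sequence of queries with $\mathbb E\|\phi_t\|^2\le1$ and every $0\le j\le J$, level $j$ admits fewer than $r_j$ vectors, and $\operatorname{ran}P^j_t\subseteq\operatorname{ran}P_t^{j-1}$. Moreover, for every $u\in L^2(\mathcal D)$,*

$$\sum_{t=1}^H\|A_t(P_t^{j-1}-P_t^j)u\|^2\le\frac{L^2H}{r_j}\|u\|^2 .$$

**Lemma 5.** *Suppose that $\mathrm{Coef}$ receives at most $r\le N$ orthonormal vectors. Suppose that each vector, and the decision to stop, is determined by the earlier returned values and by independent randomness. Then the returned values $\hat c_i$ satisfy*

$$\mathbb E\sum_i(\hat c_i-\langle u_i,\vartheta\rangle)^2\le CL^4r/N .$$

**Proof of Lemma 3.** This is the classical Rademacher–Menshov argument. The case $r=1$ is immediate. Otherwise, remove the corner at $i=\lceil r/2\rceil$. What remains is block diagonal, with at most two triangular pieces. Each has size at most $r/2$ and satisfies the hypothesis. By induction, $\|M\|\le\gamma+\gamma(1+\log_2(r/2))$. ∎

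**Proof of Lemma 4.** Put $B_t=A_tP^{j-1}_t$. Then $\Sigma^j_t=\sum_{t'\le t}B_{t'}^*B_{t'}$ has trace at most $H$. The admitted vectors $u_1,\dots,u_{r'}$ are orthonormal and satisfy $\langle u_i,\Sigma^j_Hu_i\rangle>H/r_j$. Hence $r'<r_j$. For $j=J$ the same rule would admit nothing, so the argument also covers $P^J=0$.

The projection $P^{j-1}$ only grows, so $\operatorname{ran}\Sigma_t^j\subseteq\operatorname{ran}P_t^{j-1}$. An admitted vector lies in the range of $(I-P^j)\Sigma^j$. Induction on admissions gives the stated inclusion. Consequently $A_t(P^{j-1}_t-P^j_t)=B_t(I-P^j_t)$.

Stack these operators into a matrix $M$. Row block $a\in[r'+1]$ consists of the times with $\operatorname{rank}P_t^j=a-1$. The column blocks are the spans of $u_1,\dots,u_{r'}$, followed by their orthogonal complement. Row block $a$ vanishes on $u_1,\dots,u_{a-1}$, so $M$ is block upper triangular.

Consider a nonempty corner at $i$, and let $t$ be its last time. Its columns lie in $\ker P_t^j$, and its rows act on them as $B_1,\dots,B_t$. Its squared norm is therefore at most

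$$\|(I-P_t^j)\Sigma_t^j(I-P_t^j)\|\le H/r_j .$$

Lemma 3 completes the proof, since $1+\log_2(r'+1)\le L$. ∎

**Proof of Lemma 5.** Put $\Gamma=10rL$. In Steps 1–4, the system $u_1,\dots,u_{r'}$ with $1\le r'\le r$ is fixed in advance. Write $X_s=X_s^{r'}$ and $\mu=\mathbb EX_s=(\langle u_i,\vartheta\rangle)_i$. Orthonormality and $|\vartheta|\le1$ give $\mathbb EX_sX_s^\top\preceq I$.

*Step 1: most samples have a bounded second moment.* Let $\mathcal U$ be the event that $\frac1N\sum X_sX_s^\top\preceq6LI$ after deleting at most $4r$ indices.

The expected number of indices with $\|X_s\|^2>N$ is at most $r$, so it exceeds $4r$ with probability at most $1/4$. By the matrix Chernoff bound, the sum of the matrices $N^{-1}X_sX_s^\top\mathbf 1\{\|X_s\|^2\le N\}$ has norm above $6L$ with probability at most $r2^{-6L}\le1/4$. Thus $\Pr(\mathcal U)\ge1/2$.

Apply two-point control. Delete its exceptional indices, together with the indices deleted for $\xi'$ and for $\xi''$. With probability at least $1-4\cdot2^{-\Gamma}$, this leaves a set $\mathcal G\subseteq[N]$ with

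$$|\mathcal G^c|\le\Gamma+8r\le9\Gamma,\qquad\frac1N\sum_{s\in\mathcal G}X_sX_s^\top\preceq12LI .$$

*Step 2: the filter removes little weight.* In every pass, $\sum_sw_s\sigma_s>24LN$, whereas $\sum_{s\in\mathcal G}w_s\sigma_s\le12LN$. The weight removed from $s$ is proportional to $w_s\sigma_s$. Each pass therefore removes less weight from $\mathcal G$ than from $\mathcal G^c$. Let $w^i$ be the weights after call $i$. Then

$$\sum_s(1-w_s^{r'})\le18\Gamma .$$

*Step 3: the final weighted mean is accurate.* Put $\tilde c=\frac1N\sum_sw_s^{r'}X_s$ and $\eta=\sqrt{\Gamma/N}$. Fix a unit vector $\omega$. Let $Z_s=\langle\omega,X_s\rangle$, and let $\bar Z_s$ be $Z_s$ clipped to $[-1/\eta,1/\eta]$. Then $|Z_s-\bar Z_s|\le\eta Z_s^2$. By Bernstein's inequality, with probability at least $1-2\mathrm e^{-\Gamma}$,

$$\Big|\frac1N\sum_s\bar Z_s-\mathbb E\bar Z_1\Big|\le3\eta .$$

The bound $\mathbb EZ_1^2\le1$, Step 2 and the stopping rule of the filter give, respectively,

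$$|\mathbb E(\bar Z_1-Z_1)|\le\eta,\qquad\Big|\frac1N\sum_s(1-w_s^{r'})\bar Z_s\Big|\le18\eta,\qquad\Big|\frac1N\sum_sw_s^{r'}(Z_s-\bar Z_s)\Big|\le24L\eta .$$

Take a union bound over a $1/2$-net of the sphere with at most $5^r$ points. This gives $\|\tilde c-\mu\|\le2(22+24L)\eta$.

*Step 4: the online values are close to the final mean.* Let $\bar c_i$ be the $i$-th value before rounding. For $1\le b<r'$, put $\zeta_{b,s}=\sqrt{(w_s^b-w_s^{b+1})/N}$, and put $\zeta_{r',s}=0$. Then

$$\bar c-\tilde c=M\zeta,\qquad M_{i,(b,s)}=\mathbf 1\{i\le b\}\,\zeta_{b,s}X_{s,i},\qquad\|\zeta\|^2\le18\eta^2 .$$

The corner of $M$ at $i$, multiplied by its transpose, equals

$$\frac1N\sum_s(w^i_s-w_s^{r'})X^i_s(X^i_s)^\top\preceq24LI .$$

Lemma 3 gives $\|\bar c-\tilde c\|\le CL^{3/2}\eta$. Since $|\mu_i|\le1$, rounding increases each coordinate error by at most $1/N$. Hence

$$\|\hat c-\mu\|^2\le CL^4r/N\tag{5}$$

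except with probability at most $6\cdot5^r2^{-\Gamma}$.

*Step 5: adaptivity.* Condition on the independent randomness. The system presented to the routine is now determined by the string of returned values. There are at most $(2N+2)^r\le2^{2Lr}$ such strings. So the system belongs to a family of at most that size, and the family does not depend on the sample.

The adaptive run returns the same values as a run in which the realized system is fixed in advance. By a union bound over the family, (5) fails with probability at most $2^{2Lr}\cdot6\cdot5^r2^{-10Lr}\le1/N$. On that event the squared error is at most $4r$. Taking expectations proves the lemma. ∎

**Proof of Lemma 2.** Fix a level $j<J$. Condition on the outside randomness and on the samples of the other levels. The whole run then depends on the sample of level $j$ only through the values returned by $\mathrm{Coef}_j$. By Lemmas 4 and 5, the final error $\delta^j=\hat\vartheta_H^j-P_H^j\vartheta$ satisfies

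$$\mathbb E\|\delta^j\|^2\le CL^4r_j/N .$$

Coefficients are never revised, so $\hat\vartheta^j_t-P_t^j\vartheta=P_t^j\delta^j$. Since the projections are nested,

$$o_t-A_t\vartheta=-A_t(I-P_t^0)\vartheta+\sum_{j=0}^{J-1}A_t(P_t^j-P_t^{j+1})\delta^j .$$

There are $L$ terms. Lemma 4 holds on every run and for every vector, so it applies to the random vectors $\delta^j$. By Cauchy–Schwarz,

$$\sum_t\|o_t-A_t\vartheta\|^2\le L^3H\Big(\frac1N+\sum_{j<J}\frac{\|\delta^j\|^2}{r_{j+1}}\Big).$$

As $r_j=2r_{j+1}$, the expectation is at most $CL^8H/N$. ∎

### A.2 Convergence Analysis of RECALL and RECALL-L

**Proof of Lemma 1.** Let $v^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf$, evaluated at $(x,y^*(x))$. Implicit differentiation shows that $y^*$ is Lipschitz and that $\nabla F(x)=\nabla_x\mathcal A(x,y^*(x),v^*(x))$; see Ghadimi & Wang (2018). We have $\|v^*\|\le\ell_{f,0}/\mu_g$. The map $v^*$ is a product of bounded Lipschitz maps and hence is Lipschitz. It follows that $\nabla F$ is Lipschitz, say with constant $\ell_F$.

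Write

$$Y_k=\|y^k-y^*(x^k)\|,\quad V_k=\|v^k-v^*(x^k)\|,\quad W_k=\|G^k_x\|,\quad E_k=\|\mathcal E^k\| .$$

Recall that $\nabla_v\mathcal A=-\nabla_yg$ and $\nabla_y\mathcal A=\nabla_yf-\nabla^2_{yy}g\,v$. Both exact updates contract with factor $\varrho=1-\mu_g/\ell_{g,1}$. Also $\|\nabla_y\mathcal A(x^k,y^k,v^*(x^k))\|\le CY_k$, and $\Pi$ is nonexpansive and fixes $v^*(x^k)$. With constants independent of $\alpha$, we obtain

$$Y_{k+1}\le\varrho Y_k+C(E_k+\alpha W_k),\qquad V_{k+1}\le\varrho V_k+C(Y_k+E_k+\alpha W_k),$$

$$\|G_x^k-\nabla F(x^k)\|+\|y^{k+1}-y^k\|+\|v^{k+1}-v^k\|\le C(Y_k+V_k+E_k).\tag{6}$$

Take $\ell_2$ norms over $k$ in the two recursions and use $\varrho<1$. This gives

$$\sum_{k<K}(Y_k^2+V_k^2)\le C\Big(1+\sum_{k<K}E_k^2+\alpha^2\sum_{k<K}W_k^2\Big).\tag{7}$$

For $\alpha\le1/(2\ell_F)$, smoothness gives

$$F(x^{k+1})\le F(x^k)-\frac\alpha2\|\nabla F(x^k)\|^2-\frac\alpha4W_k^2+\frac\alpha2\|G_x^k-\nabla F(x^k)\|^2 .$$

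Sum over $k$ and insert (6) and (7). Fix $\alpha$ so small that the resulting term $C\alpha^3\sum W_k^2$ is at most $\frac\alpha8\sum W_k^2$. Then

$$\sum_k\big(\|\nabla F(x^k)\|^2+W_k^2\big)\le C\Big(1+\sum_kE_k^2\Big).$$

The bound on the movement follows from (6), (7) and $\|x^{k+1}-x^k\|=\alpha W_k$. ∎

**Proof of Theorem 1.** Put $\bar L=\log_2(2K)$. Give every estimator its own infinite sequence of independent indices, of which it uses a prefix.

*Accuracy.* Condition on the history before estimator $(k,\nu)$ is started. Its hidden function, size and horizon are then fixed. Later iterates depend on its samples only through its outputs, and its queries are normalized by Assumption 3(a). Lemma 2 therefore applies. After rescaling, the estimator's expected total squared error is at most

$$B^2\rho_k^2\cdot\frac{CH_k\bar L^8}{n_k^2}\le\frac{CH_k\bar L^8}K .$$

By (2), each $\mathcal E^t$ is a sum of at most $c\bar L$ estimator errors. At most $\bar L$ indices are active at a time, so $\sum_kH_k\le K\bar L$. Cauchy–Schwarz gives $\mathbb E\sum_t\|\mathcal E^t\|^2\le C\bar L^{10}$. Lemma 1 now yields the stated rate. It also shows that the total squared movement $\mathcal M=\sum_k\|z^{k+1}-z^k\|^2$ has $\mathbb E\mathcal M\le C\bar L^{10}$.

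*Exchanges.* Their number is at most $2c\bar L\sum_kn_k^2$. The $\tau$ indices with $H_k=\tau$ contribute $\tau^3$ to the sum. Every other index has

$$n_k^2\le4+4\tau^2\|z^k-z^{k-H_k}\|^2 .$$

For a fixed value $H_k=2^i<\tau$, the intervals $[k-2^i,k)$ are disjoint. By Cauchy–Schwarz, their squared displacements sum to at most $2^i\mathcal M$. Hence

$$\sum_kn_k^2\le\tau^3+4K+4\tau^3\mathcal M .$$

The expected number of exchanges is thus at most $CK^{3/2}\bar L^{11}$.

*Bits.* For a regular model, round embeddings and replies to multiples of $1/\tau$. The rounded reply is a deterministic function of $(z,\xi)$ within $C/\tau$ of $\theta$. Run the algorithm with this function and enlarge $\rho_k$ by a constant factor. The analysis is unchanged, except for a bias of at most $C/\tau$ per iteration. This adds $O(1)$ to $\sum_t\|\mathcal E^t\|^2$.

Every output of Algorithm 1 has norm at most $J\sqrt N$, so the errors are always polynomially bounded in $K$. By Lemma 1, so is $\|z^k-z^0\|$, and hence so is every embedding. Each number therefore takes $O(\log K)$ bits. ∎

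**Proof of Theorem 2.** Apply Lemma 2 with $N=H=K$ to each of the $|\mathcal B|$ estimators. By (4), $\mathbb E\sum_k\|\mathcal E^k\|^2\le C\log^8K$, and Lemma 1 gives the rate. The estimators use $|\mathcal B|K\log_2K$ samples, all drawn before the first iteration. ∎

### A.3 Proof of Theorem 3

We construct an instance in which every nearly stationary point stores order $\epsilon^{-3}$ bits of party 1's data in party 2's parameters. Take $g=\frac12\|y\|^2$ and $f$ independent of $y$, so that $F=f$. The initial point is the origin. All constants in this subsection are absolute.

Let $T$ be a large integer and let $n=T^2$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $\mathrm e^{-n/8}$ of the cube. Greedy packing therefore gives a set $\mathcal C\subseteq\{\pm1/T\}^n$ of at least $\mathrm e^{n/8}$ unit vectors with pairwise distances at least $1$. The secret is $s=(s_1,\dots,s_T)\in\mathcal C^T$.

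*Step 1: the landscape.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and has $\psi'<0$ on $(0,1)$. For $w=(w_1,\dots,w_T)\in(\mathbb R^n)^T$ and a word $a\in\mathcal C^j$, put

$$D_a(w)=\sum_{i\le j}\big(\|w_i-a_i\|-\tfrac18\big)_+^2,\qquad E_a=\psi(64D_a).$$

The function $D_a$ is a squared distance to a convex set. Its gradient is $2$-Lipschitz and has norm $2\sqrt{D_a}$. This gives three properties.

- $E_a$ has a bounded, Lipschitz gradient.
- If $E_a\in[\frac14,\frac34]$, then $\|\nabla E_a\|\ge c_0$ for a constant $c_0>0$.
- If $E_a(w)>0$, then $\|w_i-a_i\|<\frac14$ for all $i\le j$. Distinct words of the same length therefore have disjoint supports.

Write $E_j=E_{(s_1,\dots,s_j)}$ and $E_0=1$. For a clock variable $t\in\mathbb R$, define the partition of unity

$$\lambda_0=\psi(t),\qquad\lambda_j=\psi(t-j)-\psi(t-j+1)\quad(0<j<T),\qquad\lambda_T=1-\psi(t-T+1).$$

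Also define

$$\chi_j(t)=\psi(t-j)\psi(j-1-t),\qquad\gamma(t)=\int_0^t\psi(u-T)\,du,\qquad\kappa(r)=\int_0^r(1-\psi(u-2))\,du .$$

With $E=\sum_{j=0}^T\lambda_jE_j$ and $d_j=\|w_j-s_j\|$, let

$$U(t,w)=M\big(t-2\gamma(t)E\big)+\sum_{j=1}^T\Big[\chi_j(t)\,\psi(\|w_j\|-3)\,(d_j^2-25)+\kappa(\|w_j\|)\Big].$$

The $t$-derivative of the last sum is bounded in absolute value by a constant $C_1$. Set $M=2C_1+2$ and $c_1=\min\{c_0,\frac14\}$.

*Step 2: if $\|\nabla U(t,w)\|<c_1$, then $E_T(w)>0$.* Let $\partial_j$ be the derivative in $w_j$ along $(w_j-s_j)/d_j$, taken to be zero when $d_j=0$. Every summand of $U$ has $\partial_j\ge0$, for the following reasons.

- Each $E_i$ is a nonincreasing function of the distances $d_j$, and $\gamma\lambda_i\ge0$ for $i\ge1$.
- When $\|w_j\|\ge2$, we have $\partial_j\|w_j\|\ge(\|w_j\|-1)/(\|w_j\|+1)>0$.
- Wherever $\psi'(\|w_j\|-3)\ne0$, we have $d_j^2\le25$.

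Suppose first that $t\in[j-1,j]$ with $1\le j\le T$. Then $\chi_j=1$. We get $\partial_jU\ge2d_j$ if $\|w_j\|\le3$, and $\partial_jU\ge\frac12$ otherwise. Hence $d_j<\frac18$, so $E_j=E_{j-1}$ near $w$. Only $\lambda_{j-1}$ and $\lambda_j$ contribute at $t$. Therefore $\partial_tE=0$ and $E(t,\cdot)=E_j$ near $w$.

The same two conclusions hold with $j=0$ when $t\le0$, and with $j=T$ when $t\ge T$. In particular, $E=1$ if $t\le1$. If $t\ge1$, the sign property gives $\partial_iU\ge2M|\partial_iE|$ for all $i$. Since $E$ depends on $w$ only through the distances $d_i$, it follows that $\|\nabla_wE\|<c_0$. In all cases, $E\notin[\frac14,\frac34]$.

Finally,

$$|\partial_tU|\ge M|1-2\gamma'(t)E|-C_1 .$$

The right side is at least $1$ if $t\le T$, where $\gamma'=1$. It is also at least $1$ if $t>T$ and $E_T=0$. Both cases contradict the hypothesis, so $E_T(w)>0$. In particular, $w$ determines $s$.

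*Step 3: a split model.* Party 2 owns $(t,w)$. Party 1 is the server and owns a second clock $t'\in\mathbb R$. The dataset consists of all pairs $(i,\pi)$, where $i\in[n]$ and $\pi$ assigns a sign to each word of length at most $T$. Party 2's features are $(i,\pi)$. Party 1's features are the signs $\pi(s_1,\dots,s_j)$ and $Ts_{j,i}$ for $j\in[T]$.

Let $\tilde\chi_j(t')=\psi(j-3-t')\psi(t'-j-2)$ for $j<T$, and let $\tilde\chi_T(t')=\psi(T-3-t')$. The embeddings consist of the two clocks and, for each residue $r$ modulo $8$, the vectors

$$P_r=\sum_{j\equiv r}\tilde\chi_j(t')\,\big(\pi(s_1,\dots,s_j),\ Ts_{j,i}\big),$$

$$Q_r=-2\sum_{j\equiv r}\Big(\frac{M\gamma(t)\lambda_j(t)}T\sum_{a\in\mathcal C^j}\pi(a)E_a(w),\ \ \chi_j(t)\,\psi(\|w_j\|-3)\,w_{j,i}\Big).$$

The sums run over $j\in[T]$. Within each sum, the terms have disjoint supports. Also $0\le\gamma/T\le2$ for $t\ge0$. Thus $P_r$ and $Q_r$ are bounded and have bounded, Lipschitz derivatives.

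Party 2's local term is

$$R=\frac1T\Big(Mt-2M\gamma\lambda_0+\sum_j\big[\chi_j\,\psi(\|w_j\|-3)(\|w_j\|^2-24)+\kappa(\|w_j\|)\big]\Big).$$

It does not depend on $s$. It is bounded below, has $R(0)\le C$, and has a bounded, Lipschitz gradient. For a constant $M'$, define

$$f=R+M'\sqrt{1+(t-t')^2}+\mathbb E\sum_r\langle P_r,Q_r\rangle .$$

Cut off the bilinear part of the server loss smoothly outside the bounded range of $(P_r,Q_r)_r$. This does not change $f$. The model is then regular and satisfies Assumptions 1 and 2, with absolute constants and $f(0)-\inf f\le C$.

Choose $M'$ so large that $|\partial_{t'}f|\ge1$ whenever $|t-t'|\ge1$. Now suppose that $|t-t'|<1$. Whenever term $j$ of $Q_r$ is nonzero, $\tilde\chi_j(t')=1$ and the other terms of $P_r$ vanish. Moreover,

$$\mathbb E[\pi(a)\pi(a')]=\mathbf 1\{a=a'\},\qquad\mathbb E[Ts_{j,i}w_{j,i}]=\langle s_j,w_j\rangle/T .$$

Since $d_j^2=\|w_j\|^2+1-2\langle s_j,w_j\rangle$, on this region

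$$f=U/T+M'\sqrt{1+(t-t')^2}.$$

Adding the two clock derivatives cancels the last term, so $\|\nabla U\|\le\sqrt2\,T\|\nabla f\|$. By Step 2, at any point with $\|\nabla f\|<c_1/(\sqrt2\,T)$, the block $w$ determines $s$.

*Step 4: counting.* Take $T=\lfloor c_1/(3\epsilon)\rfloor$. Suppose that the protocol sends at most $S$ bits in expectation for every secret. By Markov's inequality, with probability at least $1/2$ it sends at most $4S$ bits and achieves $\|\nabla f(\hat x)\|\le2\epsilon$. Fix the randomness so that this holds for at least half of the secrets.

Party 2's data do not depend on $s$, so its output is a function of the transcript. By Step 3, these secrets have distinct transcripts. Hence

$$2^{4S+1}\ge\tfrac12|\mathcal C|^T\ge\tfrac12\mathrm e^{T^3/8},$$

which gives $S=\Omega(\epsilon^{-3})$. This proves (i).

For (ii), take a single secret $s\in\mathcal C$. Sample $i\in[n]$ has embedding $x_i$, label $b_i=Ts_i\in\{\pm1\}$ and loss $-b_ix_i$. With the local term $\sqrt{1+\|x\|^2}$,

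$$\nabla F(x)=\frac{x}{\sqrt{1+\|x\|^2}}-\frac sT .$$

Any $x$ with $\|\nabla F(x)\|<1/(2T)$ determines $s$. The same counting argument with $T=\lfloor1/(5\epsilon)\rfloor$ gives $S=\Omega(T^2)=\Omega(\epsilon^{-2})$. ∎
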